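\documentclass[11pt,a4paper]{article}
\usepackage{amssymb,latexsym,amsmath}
\usepackage{enumerate}
\usepackage[margin=2.5cm]{geometry}

\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\nx}{next}
\newcommand{\Rset}{\mathbb R}
\newcommand{\rmT}{{\mathrm T}}
\newcommand{\Ao}{A_{\mathrm o}}
\newcommand{\qed}{\hfill$\square$\bigskip}
\newcommand{\fin}{\hfill$\Diamond$}
\newcommand{\pf}{\noindent{\em Proof.}\ }
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{remark}{Remark}
\newenvironment{rem}{\begin{remark}\upshape}{\end{remark}}
\allowdisplaybreaks

\title{\bf\Large Receding-Horizon Sparse Optimal Control with a Short Horizon:
Undecidability of Sparsity for One Input or for Four States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Receding-horizon sparse control minimizes the input $1$-norm under a terminal
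condition at every time step.
For an anti-stable linear plant, the applied input is known to be sparse,
in the sense that it vanishes after a finite time,
if the horizon is longer than an explicit bound.
This paper shows that no exact algorithmic criterion can replace that bound:
for a shorter horizon, it is undecidable whether a given rational initial state
leads to a sparse input.
This holds for a fixed single-input plant of large order $n$ with horizon $n+1$.
For each horizon $N\geq2$, it also holds for a fixed plant with four states and
many inputs, on initial states for which the cost is within a prescribed factor
$1+\varepsilon$ of the infinite-horizon optimum.
With six states, one can arrange in addition that the horizon $N+1$ gives an
optimal and sparse input from every state whose optimal cost is at most one.
Sparsity from all feasible initial states is undecidable as well,
when the plant is part of the data.
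For at most two states, sparsity from a given state is decidable
provided that the applied input is unique.

\medskip\noindent
{\bf Keywords:} sparse control, receding-horizon technique, horizon length,
zero-input time, undecidability.
\end{abstract}

\section{Introduction}
\label{sec:intro}
Minimization of the input $1$-norm is the standard way to obtain a control input
that rests at zero for most of the time \cite{NQN16,NOQ16}.
For feedback, a finite-horizon problem is solved at each step
and only the first value of its solution is applied.
Such schemes can behave in a dead-beat manner \cite{RaR00},
but sparsity of every planned input does not imply sparsity of the applied one.
The survey \cite{Bal26} counts the passage to the infinite horizon
among the open problems of the field.
Oishi, Iwata, and Nagahara \cite{OIN26} gave a remedy.
They imposed the terminal condition only on the anti-stable part of the plant
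and took the horizon length $N$ larger than an explicit number $K$,
the zero-input time.
They proved that the applied input is then optimal in the infinite horizon
and vanishes from the time $K$ on.
They reached the same conclusion when the terminal costate passes the test
$\|p(N)\|_\infty\|B\|_1<1$ at every step.

These conditions can be demanding.
In the spacecraft example of \cite{OIN26}, $K$ is $400$ and the test is met with
$N=172$, although the optimal input stops after about $32$ steps.
One may hope that sparsity alone is cheaper than optimality.
It might hold for every feasible horizon once the stable part is removed,
or at least when the horizon is almost sufficient or the cost is almost optimal.
Failing that, a finer test might recognize the horizons for which it holds.

We show that none of these improvements is possible.
The results, all for anti-stable discrete-time plants with rational data,
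are as follows.
\begin{enumerate}[(1)]
\item
There is a single-input plant, of a large order $n$, for which no algorithm
decides from the initial state whether the horizon $n+1$ gives a sparse input.
The horizon $n$ always does.

\item
For every $N\geq2$ and $\varepsilon>0$, the same undecidability holds at the
horizon $N$ for a plant with four states and many inputs.
The non-sparse inputs in this construction are nonzero at every step.
Yet their cost is within the factor $1+\varepsilon$ of the optimum,
and they pass the costate test if its threshold is raised to $1+\varepsilon$.

\item
With six states, this can happen one step below a sufficient horizon:
every horizon longer than $N$ gives an optimal and sparse input
from every state whose optimal cost is at most one.
It is also undecidable whether a given plant has sparse inputs from all feasible
initial states at the horizon $2$, even among plants that have them at every
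longer horizon.

\item
For at most two states, sparsity from a given initial state is decidable
whenever the applied input is unique.
\end{enumerate}

Section~\ref{sec:problem} describes the control scheme,
and Section~\ref{sec:machine} prepares the counter machine to be simulated.
Sections~\ref{sec:single}--\ref{sec:two} prove the four results in this order.
A small example is found in Section~\ref{sec:example}
and closing comments in Section~\ref{sec:concl}.

The closest earlier result is due to L\"ofberg \cite{Lof26},
who proved that global asymptotic stability of constrained linear
model predictive control is undecidable.
The cost there is quadratic, so that the nonlinearity comes from the constraints.
Here convergence is guaranteed, the input bounds play no role,
and only the plant and the initial state are at our disposal.
Several tools are borrowed.
Simulation of machines by piecewise affine maps and saturated networks goes back to
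\cite{KCG94,SiS95}, and Theorem~\ref{thm:global} uses a theorem of \cite{BBKT01}.
Realization of a piecewise affine map by a parametric linear program,
in particular through a convex lifting, is known from \cite{HGL13,NOR14}.
Those constructions choose the constraint matrix freely,
whereas ours must have the form $(B\ \ A^{-1}B\ \ \cdots\ \ A^{1-N}B)$
with an anti-stable $A$.
The use of an orthogonal matrix to make a bilinear form small compared with
the sum of its coefficient magnitudes is a classical device \cite{Lit30}.

As for notation, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ denote the usual vector norms
and the matrix norms they induce, and $e_i$ is the $i$th unit vector.
Column vectors are often written as lists.
For a Laurent polynomial $g(\zeta)$, the coefficient of $\zeta^s$ is $[g]_s$,
and $\|g\|_1=\sum_s|[g]_s|$.
The median of three numbers is written $\med$.
The {\em symmetric hull} of some vectors is the convex hull of these vectors
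and their negatives.

\section{Considered Problem}
\label{sec:problem}
By a {\em plant} we mean a system
\[
x(k+1)=Ax(k)+Bu(k),\quad x(0)=\xi,\qquad x(k)\in\Rset^n,\quad u(k)\in\Rset^m,
\]
such that $A$ and $B$ are rational, $(A,B)$ is controllable,
and all eigenvalues of $A$ lie outside the unit circle.
The {\em cost} of an input is $\sum_k\|u(k)\|_1$.
Following \cite{OIN26}, we consider two problems for this dynamics:
\begin{alignat*}{3}
P(\xi):\ \ &\text{minimize}\ \ &&\sum_{k=0}^{\infty}\|u(k)\|_1\quad
&&\text{subject to}\ \ x(k)\to0,\ \ \|u(k)\|_\infty\leq1;\\
F(N,\xi):\ \ &\text{minimize}\ \ &&\sum_{k=0}^{N-1}\|u(k)\|_1\quad
&&\text{subject to}\ \ x(N)=0,\ \ \|u(k)\|_\infty\leq1.
\end{alignat*}
Their optimal values satisfy $V_\infty(\xi)\leq V_{N+1}(\xi)\leq V_N(\xi)$.
An optimal input of $F(N,x)$ is called a {\em plan} at $x$.
A {\em receding-horizon input} of horizon $N$ is obtained by choosing a plan at $x(k)$
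and applying its first value, for $k=0,1,\ldots$.
It is {\em sparse} if it vanishes for all large $k$,
which is the property guaranteed by Theorems~3 and~4 of \cite{OIN26}.

We mostly work with the variable $z=-Ax$, which obeys
$z(k+1)=A(z(k)-Bu(k))$.
An input $\hat u$ meets the terminal condition of $F(N,x)$ if and only if
\begin{equation}
\sum_{k=0}^{N-1}A^{-k}B\hat u(k)=z.
\label{eq:terminal}
\end{equation}
A feasible input of $P(x)$ satisfies the same equation with $N=\infty$.

\begin{lem}
\label{lem:basic}
\begin{enumerate}[\upshape(i)]
\item
If \eqref{eq:terminal} has a solution of cost at most one,
the plans at $x$ are exactly the solutions of \eqref{eq:terminal} of least cost.
\item
If $F(N,\xi)$ is feasible, every receding-horizon input is feasible in $P(\xi)$
and has cost at most $V_N(\xi)$, and $V_N(x(k))$ tends monotonically to zero.
The input is sparse if and only if $x(k)=0$ for some $k$.
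\end{enumerate}
\end{lem}

\pf
An input of cost at most one obeys the input bounds, which gives (i).
Shifting a plan and appending zero shows
$V_N(x(k+1))\leq V_N(x(k))-\|u(k)\|_1$,
so the cost is at most $V_N(\xi)$.
The states remain in the domain of $V_N$, which is a bounded polyhedron.
Hence $z(k)=\sum_{j\geq0}A^{-j}Bu(k+j)\to0$.
The polyhedral function $V_N$ is continuous on its domain, so $V_N(x(k))\to0$.
The same formula gives $z(k)=0$ if the input vanishes from the time $k$ on.
Conversely, the only plan at the origin is zero.
\qed

\begin{rem}
\label{rem:setting}
The setting of \cite{OIN26} also admits a stable part and a weighting factor.
Ours is the special case without them, so our negative results apply to that setting.
\fin
\end{rem}

\begin{rem}
\label{rem:costate}
Let $y$ be a row vector with $\|yA^{-k}B\|_\infty\leq1$ for $0\leq k<N$,
the norm being the largest magnitude of an entry.
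Then every solution of \eqref{eq:terminal} has cost at least $yz$.
If a plan attains this bound, $p(k+1)^\rmT=-yA^{-k}$ is an associated costate
in the sense of \cite[Lemma~1]{OIN26}.
The test in \cite[Theorems~2 and~4]{OIN26} reads $\|p(N)\|_\infty\|B\|_1<1$,
in coordinates such that $\|A^{-1}\|_1<1$.
\fin
\end{rem}

\section{Counter Machine and Its Encodings}
\label{sec:machine}
There is a two-counter machine for which it is undecidable whether it halts
from the counter values $(c,0)$, where the integer $c\geq0$ is given
\cite[Chapter~14]{Min67}.
We fix one and bring it into the following form.
The instructions are finitely many nonnegative integers, and $0$ means halting.
The configuration at the time $t$ is $(\sigma_t,r_t,r_{t+1})$,
where $\sigma_t$ is an instruction and $r_t\in\{1,1/2,1/4,\ldots\}$.
The initial configuration is $(1,4^{-c},1)$.
With the test result $\tau_t=1$ for $r_t=1$ and $\tau_t=0$ otherwise, one step is
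\[
\sigma_{t+1}=\nx(\sigma_t,\tau_t),\qquad
r_{t+2}=\theta(\sigma_t,\tau_t)\,r_t,\qquad \theta(\sigma,\tau)\in\{1/2,\,2\}.
\]
The halting time $H_c\leq\infty$ is the first $t$ with $\sigma_t=0$.
We further require the following.
\begin{enumerate}[(M1)]
\item The two branches of an instruction never lead to the same nonzero instruction.
\item The configuration at the time $H_c-1$ is the same for all $c$ with $H_c<\infty$.
\end{enumerate}

To obtain this form, let the original machine empty both counters and execute
one fixed idle instruction before it halts.
Store a counter value $j$ as $4^{-j}$.
Replace each instruction by four steps, which visit each counter twice.
The first visit provides the zero test, and the factors
$(1/2,1/2)$, $(2,2)$, and $(1/2,2)$ respectively increment, decrement,
and keep the counter.
Finally, duplicate the nonzero instructions so that they record the last test result.
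Branches that are never taken can be defined at will.

We need two encodings of this machine.
The first describes a step as a shift-invariant $1$-norm minimization.

\begin{lem}
\label{lem:median}
There are an integer $L\geq1$ and rational Laurent polynomials $g_1,\ldots,g_M$,
with $M\geq4$ and exponents in $[-2L,2L]$, that have the following property.
For each $c$, there are polynomials $X_0,X_1,\ldots$ of degree at most $L$ such that
$X_0$ is rational and computable from $c$,
$[X_t]_0=1$ for $t<H_c$, $X_t=0$ for $t\geq H_c$, and
\begin{equation}
\sum_{i=1}^M\bigl|[X_t-g_iX_{t-1}]_s+\varDelta\bigr|
\geq\sum_{i=1}^M\bigl|[X_t-g_iX_{t-1}]_s\bigr|+2|\varDelta|
\label{eq:sharp}
\end{equation}
for all $t\geq1$, all integers $s$, and all real $\varDelta$.
\end{lem}

\pf See Appendix~\ref{pf:median}.\qed

The second is a scalar recursion of order three whose solutions vary slowly.

\begin{lem}
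\label{lem:cones}
For each small rational $\omega>0$, there are rational polyhedral cones
$C_0,\ldots,C_J\subset\Rset^3$ and rational linear forms $\phi_1,\ldots,\phi_J$
with the following properties.
\begin{enumerate}[\upshape(i)]
\item
The cone $C_0$ is a ray, and any two of the cones meet only at the origin.
\item
Every nonzero $w\in C_j$ has $w_1>0$.
The ratios $w_2/w_1$, $w_3/w_1$, and, for $j\geq1$, $\phi_j(w)/w_1$
tend to one uniformly as $\omega\to0$.
\item
For $w\in C_j$ with $j\geq1$, put $w^+=(w_2,w_3,\phi_j(w))$.
A rational $w(0)$ can be computed from $c$ such that the iteration $w(t+1)=w(t)^+$
gives a nonzero point of $C_1\cup\cdots\cup C_J$ for $t<H_c-1$
and a nonzero point of $C_0$ for $t=H_c-1$.
\end{enumerate}
\end{lem}

\pf See Appendix~\ref{pf:cones}.\qed

Cones will be turned into columns of $B$ by a convex lifting (cf.\ \cite{NOR14}).

\begin{lem}
\label{lem:lifting}
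Let $C$ be the union of finitely many rational polyhedral cones $C_j$.
One can compute a rational polyhedral norm $f$,
a finite set $\mathcal V\subset C$ of nonzero rational vectors on distinct rays,
and linear forms $f_w\leq f$ $(w\in C)$, only finitely many of them distinct,
with the following property.
The cone $D_w=\{v\mid f_w(v)=f(v)\}$ contains $w$,
lies in every $C_j$ that contains $w$,
and is generated by $\mathcal V\cap D_w$.
\end{lem}

\pf
Take finitely many rational linear forms $\ell$, including the coordinate functions,
such that each $C_j$ is defined by some of the inequalities $\ell\geq0$.
Put $f=\sum_\ell|\ell|$ and $f_w=\sum_\ell\sgn(\ell(w))\,\ell$.
Then $v\in D_w$ means that each $\ell(v)$ is zero or has the sign of $\ell(w)$.
Thus $D_w$ is a pointed polyhedral cone that contains $w$
and lies in every $C_j\ni w$.
Form $\mathcal V$ by taking one rational point on each ray that is an extreme ray
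of some $D_w$.
\qed

\section{Single-Input Plant}
\label{sec:single}
For a single-input plant, the equation \eqref{eq:terminal} with $N=n$ has only one
solution.
The first plan is then never revised, and the input vanishes from the time $n$ on.
One more step of horizon gives the optimization a single degree of freedom.
This is enough to run the machine.

\begin{thm}
\label{thm:single}
For each positive integer $d$, there are a single-input plant of some order $n$
and rational initial states $\xi_c$, computable from $c$,
such that the following holds for every $c$ and every $N=n+1,\ldots,n+d$.
We have $V_N(\xi_c)\leq1$, the plan is unique at every step,
and the receding-horizon input from $\xi_c$ is sparse if and only if $H_c<\infty$.
Hence sparsity from a given rational initial state is undecidable
for this plant at each of these horizons.
\end{thm}

\pf
{\em The plant.}
Take $L$, $M$, and $g_i$ from Lemma~\ref{lem:median}.
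Let $h\geq4M^2$ be a power of four and let $(\epsilon_{ab})$ be an $h\times h$
Hadamard matrix, which has entries $\pm1$ and spectral norm $\sqrt h$.
Put
\[
\nu(i,a,b)=3^{ih+a}+3^b\quad(1\leq i\leq M;\ 1\leq a,b\leq h),\qquad
W=4\cdot3^{(M+1)h}.
\]
The $Mh^2$ integers $\nu(i,a,b)$ are distinct and lie in $(0,W/2)$.
The ternary expansion with digits $-1,0,1$ is unique,
so a nonzero integer is a difference of two of them in at most $Mh$ ways.
Choose an odd $E>\max\{6L,d\}$ and a rational $\mu>0$ with
$\mu h^2\sum_i\|g_i\|_1\leq1$.
With $D=EW$, $n=2D$, and $\rho=2Mh^{3/2}+2$, define
\[
R_i(\zeta)=\sum_{a,b=1}^h\epsilon_{ab}\zeta^{E\nu(i,a,b)},\qquad
\chi(\zeta)=1+\sum_{i=1}^M\bigl(1-\mu\zeta^Dg_i(\zeta)\bigr)R_i(\zeta)+\rho\zeta^n.
\]
Then $\chi$ is a rational polynomial of degree $n$ with $\chi(0)=1$.
On the unit circle, $R_i$ is the bilinear form of the Hadamard matrix
evaluated at two vectors with unimodular entries.
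Hence $|R_i|\leq h^{3/2}$ and $|\chi-\rho\zeta^n|\leq1+2Mh^{3/2}<\rho$ there.
By Rouch\'e's theorem, all zeros of $\chi$ lie inside the unit circle.
On the other hand, the sum $R=\sum_iR_i$ dominates $\chi$ in the $1$-norm:
\begin{equation}
\|\chi-R\|_1\leq\rho+2<2h^2.
\label{eq:rest}
\end{equation}

Let the state space consist of the polynomials modulo $\chi$.
Let $A^{-1}$ be multiplication by $\zeta$ and let $B$ be the polynomial $1$.
This pair is controllable and anti-stable.
If an input is identified with $\hat u(\zeta)=\sum_k\hat u(k)\zeta^k$,
the equation \eqref{eq:terminal} reads $\hat u\equiv z$ modulo $\chi$.

{\em The trajectory.}
Put $Q=\sum_{t\geq0}\mu^t\zeta^{tD}X_t$ and $Q_k=\sum_{j<k}[Q]_j\zeta^j$.
For a polynomial $U$, write $\langle U\rangle_k=\sum_{j\geq k}[U]_j\zeta^{j-k}$.
We start the clock at $k=L+1$ with $z(L+1)=\langle\chi X_0\rangle_{L+1}$.
We ignore the input bounds.
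Lemma~\ref{lem:basic} justifies this once the whole trajectory is divided by
$\|z(L+1)\|_1$, and this normalization defines $\xi_c$.

We claim that, for all $k\geq L+1$,
\begin{equation}
z(k)=\langle\chi Q_k\rangle_k,\qquad u(k)=[\chi Q]_k.
\label{eq:claim}
\end{equation}
The first identity holds at $k=L+1$.
Suppose it holds at $k$, and put $k'=k+N-n$ and $U=\chi Q_{k'}$.
The solutions of \eqref{eq:terminal} are then the polynomials
$\langle U+\chi\varDelta\rangle_k$ with
$\varDelta=\sum_{j=k}^{k'-1}\varDelta_j\zeta^j$.
The choice $\varDelta=0$ has the first value $[\chi Q]_k$ and leads to
$z(k+1)\equiv\langle U\rangle_{k+1}\equiv\langle\chi Q_{k+1}\rangle_{k+1}$.
It thus suffices to prove $\|U+\chi\varDelta\|_1>\|U\|_1$ for $\varDelta\neq0$.

Since $k'-k<E$, the exponents $j+E\nu(i,a,b)$ are all distinct. Therefore
\begin{gather*}
\|U+\chi\varDelta\|_1-\|U\|_1\geq
\sum_{j=k}^{k'-1}\Bigl(\varphi_j-\|\chi-R\|_1|\varDelta_j|\Bigr),\\
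\varphi_j=\sum_{i,a,b}\Bigl(\bigl|[U]_{j+E\nu(i,a,b)}+\epsilon_{ab}\varDelta_j\bigr|
-\bigl|[U]_{j+E\nu(i,a,b)}\bigr|\Bigr).
\end{gather*}
By \eqref{eq:rest}, we only need $\varphi_j\geq2h^2|\varDelta_j|$.
Write $j=ET+s$ with $|s|<E/2$.
Every exponent occurring in $U$ has the form $ET'+s'$, where $|s'|\leq3L<E/2$ and
$T'$ is congruent modulo $W$ to zero or to some $\nu(i',a',b')$.

Suppose first that $T$ is not a multiple of $W$.
Then $T+\nu(i,a,b)$ is congruent to zero for at most one triple $(i,a,b)$.
It is congruent to some $\nu(i',a',b')$ for at most $Mh$ triples,
because the differences lie in $(-W/2,W/2)$.
For all other triples, the coefficient of $U$ in $\varphi_j$ vanishes. Hence
\[
\varphi_j\geq\bigl(Mh^2-2(Mh+1)\bigr)|\varDelta_j|\geq2h^2|\varDelta_j|.
\]
Suppose next that $T=tW$.
If $t=0$, then $s=j>L$ and all the coefficients of $U$ in $\varphi_j$ vanish,
so $\varphi_j=Mh^2|\varDelta_j|$.
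If $t\geq1$, the truncation $Q_{k'}$ contains the term of $Q$ of degree $j$
and all the terms coming from $X_{t-1}$. Thus
\[
[U]_{j+E\nu(i,a,b)}=\epsilon_{ab}\,\mu^t\,[X_t-g_iX_{t-1}]_s.
\]
Applying \eqref{eq:sharp} to $\varDelta_j/\mu^t$ for each of the $h^2$ pairs $(a,b)$
gives $\varphi_j\geq2h^2|\varDelta_j|$.
This proves \eqref{eq:claim} and the uniqueness of the plans.

If $H_c<\infty$, then $\chi Q$ is a polynomial and the input is sparse.
Otherwise, $[\chi Q]_{tD}=\mu^t+\rho\mu^{t-2}>0$ for every $t\geq2$.
\qed

In particular, sparsity is not monotone in the horizon length.
When $H_c=\infty$, it holds for $N=n$, fails for the next $d$ horizons,
and holds again for $N>K$ by \cite[Theorem~3]{OIN26}.

\section{Four-State Plant}
\label{sec:four}
The preceding plant has a very large order.
If many inputs are allowed, four states suffice for any prescribed horizon.
Moreover, the controller can be made to miss the conditions of \cite{OIN26}
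by an arbitrarily small margin.

\begin{thm}
\label{thm:four}
For each $N\geq2$ and $\varepsilon>0$, there are a plant with $n=4$ and
$\|A^{-1}\|_1<1$ and rational initial states $\xi_c$, computable from $c$,
such that $V_N(\xi_c)\leq1$ and the receding-horizon input of horizon $N$
from $\xi_c$ is unique and has the following properties.
\begin{enumerate}[\upshape(a)]
\item
If $H_c=\infty$, it is nonzero at every step.
Otherwise, it is nonzero exactly at $k=0,\ldots,H_c-1$ and $k=H_c+N-2$.
\item
Its cost is at most $(1+\varepsilon)V_\infty(\xi_c)$.
\item
At every step $k<H_c$, there is an associated costate with
$\|p(N)\|_\infty\|B\|_1<1+\varepsilon$.
\end{enumerate}
\end{thm}

In the construction, each plan before halting uses one actuator at once and
postpones the remaining work to the end of the horizon.
The postponed part stores the configuration of the machine.
The next lemma provides a direction $b$ that is best used at once,
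a direction $a$ that is best used last,
and a direction $a'$ that will bring the process to an end.
A vector $a$ is {\em cyclic} for $\Ao$ if the vectors $\Ao^ja$ span the space.

\begin{lem}
\label{lem:geometry}
For each $N\geq2$ and $\varepsilon>0$, there are a $4\times4$ matrix $\Ao=\diag(1,G)$
with $\|G^{-1}\|_1<1$, a cyclic vector $a$ with first component one,
numbers $0<\mu<1$ and $R>0$, and a row vector $\pi$, all rational, such that
\[
b=(\Ao-\mu I)a/(1-\mu),\qquad a'=a+R(a-b)
\]
have the following properties.
\begin{enumerate}[\upshape(i)]
\item
$\pi\Ao^{-j}b>\pi b$, \ $\pi\Ao^ja>\pi a$, \ and \ $\pi\Ao^ja'>\pi a'$ \
for $1\leq j<N$.
\item
In the list $\mathcal L$ of the $3N$ vectors
$\Ao^{-j}b$, $\Ao^ja$, $\Ao^ja'$ $(0\leq j<N)$,
no $\Ao^ja'$ lies in the symmetric hull of the other members.
\item
Each member of $\mathcal L$ has first component one and $1$-norm less than
$1+\varepsilon/4$.
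\end{enumerate}
\end{lem}

\pf See Appendix~\ref{pf:geometry}.\qed

\noindent{\em Proof of Theorem~\ref{thm:four}.}
{\em Coordinates.}
Let $\lambda$ be the row vector with $\lambda\Ao^ja=\mu^j$ for $j=0,1,2,3$.
Let $\varPi$ be the matrix with the rows $\mu^{-j}\lambda\Ao^j$ $(j=0,1,2,3)$,
and let $\varPi'$ consist of its first three rows.
Then $\varPi a=(1,1,1,1)$ and $\varPi'b=0$.
The vector $b$ is cyclic because $\mu$ is not an eigenvalue of $\Ao$,
and hence $\lambda\Ao^3b\neq0$.
Thus $\varPi\,(b\ \ \Ao b\ \ \Ao^2b\ \ \Ao^3b)$ is anti-triangular with nonzero
antidiagonal.
It follows that $\varPi$ is invertible and that $b$ spans the kernel of $\varPi'$.
We also have $\varPi a'=(1+R)(1,1,1,\varrho)$ for some $\varrho$.

Take the cones of Lemma~\ref{lem:cones}, put $\phi_0(w)=\varrho w_1$, and define
\[
\psi(w)=\varPi^{-1}(w_1,w_2,w_3,\phi_j(w))\qquad(w\in C_j,\ 0\leq j\leq J).
\]
As $\omega\to0$, the vector $\psi(w)/w_1$ tends uniformly to $a$ for $j\geq1$
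and to $a'/(1+R)$ for $j=0$.
Suppose that $w\neq0$ lies in $C_j$ with $j\geq1$
and that $w^+$ lies in one of the cones.
Since $\varPi'\Ao\psi(w)=\mu w^+$, we have
\begin{equation}
\Ao\psi(w)=s'b+\mu\psi(w^+)\quad\text{with}\quad s'>0.
\label{eq:step}
\end{equation}
The sign holds for small $\omega$ because, by comparison of the first components,
$s'/w_1$ tends uniformly to $1-\mu$ or to $1-\mu/(1+R)$.

{\em The plant.}
Apply Lemma~\ref{lem:lifting} to the cones,
and let $v_0$ be the only element of $\mathcal V\cap C_0$.
Put $y=e_1^\rmT-\delta\pi$ and $A=\alpha\Ao$, and let $B$ have the columns
\[
b_0=\frac{b}{yb},\qquad
b_v=\frac{A^{N-1}\psi(v)}{y\psi(v)+\eta f(v)}\quad(v\in\mathcal V).
\]
The positive rational numbers $\delta$, $\alpha-1$, $\omega$, $\eta$ are chosen
in this order, each small enough in terms of its predecessors.
The plant is controllable because $b$ is cyclic, and $\|A^{-1}\|_1=1/\alpha$.
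For $0\leq k<N$, the vectors $A^{-k}b_0$, $A^{-k}b_v$ $(v\neq v_0)$, and $A^{-k}b_{v_0}$
are as close as we wish to $\Ao^{-k}b$, $\Ao^{N-1-k}a$, and $\Ao^{N-1-k}a'$,
respectively.

For $w$ in one of the cones, put $y_w=y+\eta f_w\varPi'$. Then
\[
y_wb_0=1,\qquad
y_wA^{1-N}b_v=\frac{y\psi(v)+\eta f_w(v)}{y\psi(v)+\eta f(v)}\in(0,1],
\]
and the last value is one exactly for $v\in D_w$.
On all other columns of $A^{-k}B$ $(0\leq k<N)$, the value of $y_w$ lies in $(0,1)$.
Indeed, for small $\delta$, Lemma~\ref{lem:geometry}(i) puts the ratios
$y\Ao^{-j}b/yb$, $y\Ao^ja/ya$, and $y\Ao^ja'/ya'$ $(1\leq j<N)$ in $(0,1)$.
These strict inequalities survive the later choices of $\alpha$, $\omega$, and $\eta$.

{\em The plans before halting.}
Let $z=sb+\psi(w)$ with $s>0$ and $0\neq w\in C_j$, and ignore the input bounds.
The vector $w$ is a nonnegative combination of $\mathcal V\cap D_w$,
and $\psi$ is linear on $D_w\subset C_j$.
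Hence \eqref{eq:terminal} has a nonnegative solution that uses only $b_0$ at the time
$0$ and $b_v$ $(v\in D_w)$ at the time $N-1$.
Its cost is $y_wz$, the lower bound in Remark~\ref{rem:costate}.
Every plan must attain this bound, and so it is nonnegative and uses only these columns.
Every plan thus gives a representation $z=\tilde sb+\psi(\tilde w)$
with $\tilde w\in D_w$.
Applying $\varPi'$ shows $\tilde w=w$ and then $\tilde s=s$.
Consequently, all plans have the same nonzero first value,
and the next state is $A\psi(w)$.

Let $z(0)$ be $b+\psi(w(0))$, scaled by a positive rational number so that
the least cost is one.
This defines $\xi_c$, and Lemma~\ref{lem:basic} allows us to ignore the input bounds.
By \eqref{eq:step} and induction, $z(k)$ is a positive multiple of
$s_kb+\psi(w(k))$ with $s_k>0$, and $u(k)\neq0$, for all $k<H_c$.

{\em The plans after halting.}
If $H_c<\infty$, then $w(H_c-1)\in C_0$,
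and $z(H_c)$ is a positive multiple of $A^{-(N-2)}b_{v_0}$.
The property (ii) of Lemma~\ref{lem:geometry} is stable under small perturbations.
Hence, for $0\leq k<N$, the vector $A^{-k}b_{v_0}$ is not in the symmetric hull of
the other columns in \eqref{eq:terminal}.
For $z=A^{-k}b_{v_0}$, the only solution of cost at most one is then the unit pulse on
this column.
Indeed, any other such solution has a weight $t<1$ on it,
and subtracting this term and dividing by $1-t$ would put the column in that hull.
The controller therefore waits for $N-2$ steps, applies one pulse,
and reaches the origin. This proves (a).

{\em Cost and costate.}
Let $\kappa_-$ and $\kappa_+$ be the least and the largest first components
of the columns of $A^{-k}B$ $(0\leq k<N)$. Both are close to one.
For $k\geq N$, the first components lie in $(0,\kappa_+)$.
Since the plans at $\xi_c$ are nonnegative, the first row of \eqref{eq:terminal} gives
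$\kappa_-V_N(\xi_c)\leq z_1(0)\leq\kappa_+V_\infty(\xi_c)$.
Now (b) follows from Lemma~\ref{lem:basic}.
Finally, $p(N)^\rmT=-y_wA^{1-N}$ is as close as we wish to $-e_1^\rmT$,
while $\|B\|_1<1+\varepsilon/4$. This gives (c).
\qed

Thus the threshold one in the costate test of \cite[Theorem~4]{OIN26}
cannot be replaced by any larger constant,
even if only sparsity is asked for.

\section{Horizon Too Short by One Step}
\label{sec:onestep}
We next show that the undecidable horizon can be the immediate predecessor
of a sufficient one.
Sufficiency will be checked by the following observation.

\begin{lem}
\label{lem:exact}
Suppose there are $N_1$ and $\kappa<1$ such that, whenever $z$ is a column of
$A^{-k}B$ with $k\geq N_1$, the equation \eqref{eq:terminal} with horizon $N_1$ has
a solution of cost at most $\kappa$.
Let $V_\infty(\xi)\leq1$ and $N'\geq N_1$.
Then $F(N',\xi)$ is feasible, and every receding-horizon input of horizon $N'$
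is optimal in $P(\xi)$ and vanishes for $k\geq N_1$.
\end{lem}

\pf
A feasible input $u$ of $P(\xi)$ with a finite cost yields, by substitution,
a solution of \eqref{eq:terminal} with horizon $N_1$ whose cost is at most
$\sum_{k<N_1}\|u(k)\|_1+\kappa\sum_{k\geq N_1}\|u(k)\|_1$.
The least cost of such solutions is therefore at most $V_\infty(\xi)\leq1$,
which gives $V_{N_1}(\xi)=V_{N'}(\xi)=V_\infty(\xi)$.
The same estimate shows that an optimal input of $P(\xi)$ vanishes for $k\geq N_1$.
Every receding-horizon input is optimal by Lemma~\ref{lem:basic}(ii).
\qed

\begin{thm}
\label{thm:six}
Theorem~\ref{thm:four} holds with $n=6$ and the following additional property.
For every $\xi$ with $V_\infty(\xi)\leq1$ and every $N'>N$,
the problem $F(N',\xi)$ is feasible, and each receding-horizon input of horizon $N'$
is optimal in $P(\xi)$ and vanishes for $k>N$.
\end{thm}

\pf
We add cheaper actuators with a side effect that takes $N+1$ steps to cancel
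by nonnegative inputs.
We may assume $\varepsilon$ rational.
Let $\varOmega$ be a rational rotation of the plane by an angle in
$(\pi/N,\,\pi/(N-1))$, where $\pi$ has its usual meaning.
Let $q\neq0$ be a rational plane vector with $\|q\|_1\leq\varepsilon/4$.
By the choice of the angle, there are a row vector $\ell$ and numbers
$\bar t_0,\bar t_1>0$ with
\[
\ell\,\varOmega^kq>0\ \ (0\leq k<N),\qquad
\bar t_0q+\bar t_1\varOmega q+\varOmega^Nq=0.
\]
Enlarge $\Ao$ to $\diag(1,G,(\varsigma\varOmega)^{-1})$ and keep $A=\alpha\Ao$.
Pad the old columns of $B$ and the initial states with two zeros,
and add the six columns
\[
(1+\gamma)\bigl(1,\ \pm(\varepsilon/4)e_i,\ q\bigr)\qquad(i=1,2,3).
\]
The small positive rational numbers $\varsigma$ and $\gamma$ are chosen in this order,
before $\delta$, $\alpha$, $\omega$, and $\eta$.
The plant is controllable since $q$ is cyclic for $\varOmega$,
and again $\|A^{-1}\|_1=1/\alpha$.

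Consider the horizon $N$. Extend $y_w$ to $(y_w\ \ {-\sqrt\gamma\,\ell})$.
Its values on the old columns are unchanged.
Its value on a new column at the time $k<N$ is as close as we wish to
$(1+\gamma)(1-\sqrt\gamma\,\varsigma^k\ell\,\varOmega^kq)$,
which lies in $(0,1)$ for small $\gamma$.
Hence the plans before halting are unchanged.
Next, enlarge $\mathcal L$ by the vectors $\Ao^{-k}(1,\pm(\varepsilon/4)e_i,q)$
with $0\leq k<N$.
The property (ii) of Lemma~\ref{lem:geometry} remains true.
Indeed, a representation of $\Ao^ja'$ in the symmetric hull must be a convex
combination because all first components are one,
and applying $\ell$ to the last two components excludes the new members.
Hence the plans after halting are unchanged too.
The proofs of (b) and (c) carry over,
now with $\|B\|_1\leq(1+\gamma)(1+\varepsilon/2)$.

It remains to verify the assumption of Lemma~\ref{lem:exact} for $N_1=N+1$.
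Each column of $B$ has the form $s\,(1,x',x'')$ with $0<s\leq1+\gamma$,
$\|x'\|_1\leq\varepsilon/4$, and $x''\in\{0,q\}$.
For $k>N$, consider the linear equation in $(t_0,t_1)$
\[
t_0q+t_1\varOmega q+\bigl(1-\varsigma^Nt_0-\varsigma^{N-1}t_1\bigr)\varOmega^Nq
=\varsigma^{k-N}\varOmega^kx''.
\]
As $\varsigma\to0$, its solution tends to $(\bar t_0,\bar t_1)$
uniformly in $k$ and $x''$.
Thus, for small $\varsigma$, the weights
$\nu_0=\varsigma^Nt_0$, $\nu_1=\varsigma^{N-1}t_1$, and $\nu_N=1-\nu_0-\nu_1$
are positive, and $\nu_N\geq\|G^{-1}\|_1$.
The vector $\tilde x=G^{N-k}x'/\nu_N$ then satisfies
$\|\tilde x\|_1\leq\varepsilon/4$, and
\[
\Ao^{-k}(1,x',x'')
=\nu_0\,(1,0,q)+\nu_1\Ao^{-1}(1,0,q)+\nu_N\Ao^{-N}(1,\tilde x,q).
\]
Both $(1,0,q)$ and $(1,\tilde x,q)$ are convex combinations of the new columns
divided by $1+\gamma$.
Multiplying by $s\alpha^{-k}$, we obtain the required solution,
with a cost of at most
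$\sum_{j\in\{0,1,N\}}\nu_j\alpha^{j-k}s/(1+\gamma)\leq1/\alpha$.
\qed

For this plant, consider the least $N_0$ such that no horizon $N'\geq N_0$
produces a non-sparse input from $\xi_c$.
It is at most $N$ if $H_c<\infty$ and equals $N+1$ otherwise.
Hence the best possible horizon bound for the sparsity statement of
\cite[Theorem~3]{OIN26} is not computable.
Nor is there a computable zero-input time valid for those inputs of horizon $N$
that are sparse, since it would bound $H_c$.

A designer may rather ask for a guarantee that covers all initial states.
This question is no easier.

\begin{thm}
\label{thm:global}
Call a horizon $N$ {\em good} for a plant if every receding-horizon input,
from every $\xi\in\Rset^n$ with $F(N,\xi)$ feasible, is sparse.
For a plant with $A^3=2I$, every $N\geq3$ is good.
No algorithm decides, for a given plant of any size with $A^3=2I$,
whether $N=2$ is good.
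\end{thm}

\pf
By Lemma~\ref{lem:basic}, we have $V_\infty(x(k))\leq V_N(x(k))\leq1$ for large $k$.
Lemma~\ref{lem:exact} with $N_1=3$ and $\kappa=1/2$ then gives the first statement.

For the second, call a map {\em mortal} if each of its orbits reaches the origin,
and {\em nilpotent} if some iterate of it is identically zero.
For a rational square matrix $S$, let $\varPsi(x)$ be $Sx$ with each component
clipped to $[-1,1]$.
Nilpotence of $\varPsi$ is undecidable \cite{BBKT01}.
Since $\varPsi$ is linear near the origin, it can be nilpotent only if $S$ is.
The latter can be checked, and we assume it.
Then a neighborhood of the origin is mapped to zero in a fixed number of steps.
By continuity and compactness of the cube,
$\varPsi$ is nilpotent if and only if it is mortal.

We first make the map homogeneous.
Put $\varGamma=\max_{j\geq0}\|S^j\|_\infty$ and, for $s\geq0$,
\[
\varPhi(x,s)=\bigl(Sx\text{ clipped to }[-s,s],\ \
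\min\{s,\ \varGamma\|Sx\|_\infty\}\bigr).
\]
Since $\varPhi(x,0)=0$, we can extend $\varPhi$ to an odd map on the whole space.
It is linear on each of finitely many rational polyhedral cones that cover the space.
Compare the orbit of $(x,1)$ under $\varPhi$ with that of $x$ under $\varPsi$.
If $s$ stays at one, the two agree and never reach zero.
Otherwise, from the first decrease of $s$ on, the value $s(t)$ equals
$\varGamma\|x(t')\|_\infty<1$, where $t'\leq t$ is the time of the latest decrease.
By the definition of $\varGamma$, no clipping occurs any more in either orbit,
and both reach zero because $S$ is nilpotent.
Thus $\varPhi$ is mortal if and only if $\varPsi$ is.

Apply Lemma~\ref{lem:lifting} to the cones of $\varPhi$.
Let the state have three blocks, each of the dimension of $(x,s)$, and put
\begin{equation}
A(z_1,z_2,z_3)=\bigl(-\eta z_2,\ -(2/\eta)z_3,\ z_1\bigr).
\label{eq:cyclic}
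\end{equation}
Let the columns of $B$ be $(v,\varPhi(v),0)/f(v)$ for $v\in\mathcal V$
and all the vectors $(0,e_i,0)$.
Then $A^3=2I$, the range of $B$ is $\{z_3=0\}$, and the pair is controllable.
Define the norm $\|(w,w')\|_B=\min\{\|u\|_1\mid Bu=(w,w',0)\}$.
We claim that, for a computable $\gamma>0$,
\begin{equation}
\|(w,\varPhi(w))\|_B\leq f(w),\qquad
\|(w,w')\|_B\geq f(w)+\gamma\|w'-\varPhi(w)\|_1.
\label{eq:penalty}
\end{equation}
The first inequality holds because $f$ and $\varPhi$ are linear on $D_w$,
which is generated by $\mathcal V\cap D_w$.
For the second, fix a rational matrix $\varPhi_w$ that agrees with $\varPhi$ on $D_w$,
one for each of these cones, and consider the sublinear function
$(v,v')\mapsto f_w(v)+\gamma\|v'-\varPhi_wv\|_1$.
At $(v,\varPhi(v))/f(v)$ with $v\in\pm\mathcal V$, it equals one if $v\in D_w$,
and it is less than one for small $\gamma$ otherwise.
At $(0,\pm e_i)$, it equals $\gamma$.
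Since $\varPhi$ is odd, it is at most one on all columns of $B$ and their negatives,
and \eqref{eq:penalty} follows.
Choose a rational $\eta>0$ with $\eta\|(e_i,0)\|_B<\gamma$ for all $i$.

Now consider a receding-horizon input of horizon $2$.
For $k\geq1$, the state $z(k)$ lies in the range of $B$, so that $z_3(k)=0$.
By \eqref{eq:cyclic}, also $z_2(k)=0$ for $k\geq2$.
Thus, for large $k$, we have $z(k)=(w,0,0)$ and $V_2(x(k))\leq1$.
At such a state, \eqref{eq:terminal} means that
$B\hat u(0)=(w,w',0)$ and $B\hat u(1)=(\eta w',0,0)$ for some $w'$.
The least cost for a given $w'$ is $\|(w,w')\|_B+\eta\|(w',0)\|_B$.
By \eqref{eq:penalty} and the choice of $\eta$, it is minimal only at $w'=\varPhi(w)$.
Hence $z(k+1)=(\eta\varPhi(w),0,0)$.
Every small $(w,0,0)$ is moreover an initial state with $V_2\leq1$.
By homogeneity, $N=2$ is good if and only if $\varPhi$ is mortal.
\qed

\section{Plants with at Most Two States}
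\label{sec:two}
The number of states in Theorem~\ref{thm:four} cannot be reduced to two.

\begin{thm}
\label{thm:two}
Let $n\leq2$, let $F(N,\xi)$ be feasible,
and suppose that the receding-horizon input from $\xi$ is unique.
Let $k_0$ be the first time with $V_N(x(k_0))\leq1$.
Then the input is sparse if and only if it is nonzero at no more than $m(N-1)+1$
times $k\geq k_0$.
Under these assumptions, sparsity is decidable from $A$, $B$, $N$, and a rational $\xi$.
\end{thm}

\pf
Sufficiency is clear.
For $k\geq k_0$, Lemma~\ref{lem:basic}(i) shows that some plan is a basic solution of
\eqref{eq:terminal} and has at most two nonzero entries.
If $u(k)\neq0$, then $z(k+1)$ is therefore a multiple of one of the $m(N-1)$ columns of
$A^{-j}B$ $(0\leq j\leq N-2)$, or zero.
Suppose there are $m(N-1)+2$ such times.
The first $m(N-1)+1$ of them are followed by nonzero states.
Hence two of them, $k<k'$, satisfy $z(k'+1)=sz(k+1)$ with $s\neq0$.
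The solutions of \eqref{eq:terminal} of least cost scale with $z$,
so uniqueness gives $u(k'+j)=su(k+j)$ for all $j\geq1$.
Since $u(k')\neq0$, the input is not sparse.

To decide sparsity, run the controller in rational arithmetic until the state
is zero or the stated number is exceeded.
One of the two happens by Lemma~\ref{lem:basic}(ii).
\qed

\section{Example}
\label{sec:example}
Perpetual postponement, which underlies the constructions,
already occurs in a small plant. Take
\[
A=\begin{pmatrix}0&-1/4&0\\0&0&-8\\1&0&0\end{pmatrix},\quad
B=\begin{pmatrix}2&1\\1&-1\\0&0\end{pmatrix},\quad
\xi=\begin{pmatrix}0\\4\\0\end{pmatrix},
\]
so that $A^3=2I$ and $z(0)=(1,0,0)$.
For $N=2$ and $z=(w,0,0)$, the solutions of \eqref{eq:terminal} are
\[
\hat u(0)=\Bigl(\frac{w+w'}3,\ \frac{w-2w'}3\Bigr),\qquad
\hat u(1)=\Bigl(\frac{w'}{12},\ \frac{w'}{12}\Bigr),\qquad w'\in\Rset.
\]
The cost is minimal only at $w'=w/2$, and the next state is $(w/8,0,0)$.
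The applied input is thus $u(k)=(8^{-k}/2,\ 0)$.
The second actuator appears in every plan and is never used,
while the first is never switched off.
The total cost is $4/7$.

For $N=3$, the plan uses only the first actuator, with the values
$(512,64,8)/1023$.
Its optimality follows from Remark~\ref{rem:costate} with
$y=(584\ \ {-145}\ \ 1096)/1023$.
Hence $V_\infty(\xi)=584/1023$ by the proof of Lemma~\ref{lem:exact}.
The input that never stops costs only $1023/1022$ times this optimum.

\section{Conclusion}
\label{sec:concl}
The conditions of \cite{OIN26} secure sparsity of the receding-horizon input
by making it exactly optimal.
We have seen that a nearly optimal cost, a nearly passed costate test,
and a horizon that is short by one step do not suffice, even all together.
Below a sufficient horizon, the controller can run a counter machine,
and so every algorithmic sufficient condition for sparsity is conservative somewhere.
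This is true for one input, and also for four states,
whereas two states admit a decision procedure when the input is unique.

The case of three states is not settled here.
Neither is the least order for which a single-input plant shows this behavior;
the order in Theorem~\ref{thm:single} is enormous.

\appendix
\section{Proof of Lemma~\ref{lem:median}}
\label{pf:median}
We first encode the machine in a recursion of the form
\begin{equation}
[X_{t+1}]_j=\med\{0,\ \ell_j(X_t),\ \ell'_j(X_t)\}\qquad(0\leq j\leq L),
\label{eq:median}
\end{equation}
where $\ell_j$ and $\ell_j'$ are rational linear forms in the coefficients.
The coefficients of degrees $0$ and $L$ are markers.
The others are grouped into triples
$(X^{\sigma\tau}_1,X^{\sigma\tau}_2,X^{\sigma\tau}_3)$,
one for each instruction $\sigma\neq0$ and each $\tau\in\{0,1\}$.
For $t<H_c$, let both markers of $X_t$ be one, let the triple $(\sigma_t,\tau_t)$ be
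$(1,r_t,r_{t+1})$, and let the other triples be zero.
For $t\geq H_c$, let $X_t=0$.

For each instruction $\sigma'\neq0$, form the linear expressions
\[
(Y_1,Y_2,Y_3)=\sum_{\nx(\sigma,\tau)=\sigma'}
\bigl(X^{\sigma\tau}_1,\ X^{\sigma\tau}_3,\ \theta(\sigma,\tau)X^{\sigma\tau}_2\bigr),
\qquad Z=2(Y_1-Y_2).
\]
At $X_t$ they vanish unless $t<H_c$ and $\sigma_{t+1}=\sigma'$.
In that case $Y=(1,r_{t+1},r_{t+2})$, and $Z=0$ if $\tau_{t+1}=1$
while $Z\geq1$ if $\tau_{t+1}=0$.
Hence the triples $(\sigma',1)$ and $(\sigma',0)$ of $X_{t+1}$ have the entries
$\med\{0,Y_i,Y_i-Z\}$ and $\med\{0,Y_i,Z\}$, respectively.
For the markers, let both linear forms be the sum of $Y_1$ over all $\sigma'\neq0$.
This establishes \eqref{eq:median}.

We next use the markers to make the rule shift-invariant.
For $\ell(X)=\sum_il_i[X]_i$, put $\check\ell(\zeta)=\sum_il_i\zeta^{-i}$.
Then $[\check\ell X]_0=\ell(X)$, and $[\check\ell X]_s=0$ for $|s|>L$.
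Put also
\[
\varGamma(\zeta)=\sum_{i=1}^L\bigl(\zeta^i+\zeta^{-L-i}\bigr).
\]
Let $X=X_{t-1}\neq0$. Its coefficients lie in $[0,1]$ and its markers are one.
Therefore $[\varGamma X]_0=0$, and $[\varGamma X]_s\geq1$ for $0<|s|\leq L$.
Take an integer $\varLambda$ with
$\varLambda\geq1+\|\check\ell\|_1$ for all forms $\ell$ in \eqref{eq:median}.
Let $g_1,\ldots,g_M$ consist of two zero polynomials and the pairs
\[
\zeta^j(\check\ell\pm\varLambda\varGamma)\qquad
(0\leq j\leq L;\ \ \ell=\ell_j\text{ and }\ell=\ell_j').
\]

Fix $s$, and put $q^*=[X_t]_s\in[0,1]$.
We have to show that $\sum_i|q-[g_iX]_s|$ grows at a rate of at least two
as $q$ moves away from $q^*$.
Consider a pair with $j\neq s$.
If $|s-j|\leq L$, one of its two values $[g_iX]_s$ is at least $1$
and the other is at most $-1$.
If $|s-j|>L$, the two values are opposite, and $q^*=0$ because $s\notin[0,L]$.
In both cases $q^*$ lies between them, so the contribution of the pair is minimal
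at $q^*$.
The remaining terms add up to
$2(|q|+|q-\ell_s(X)|+|q-\ell_s'(X)|)$ if $0\leq s\leq L$, and to $2|q|$ otherwise.
By \eqref{eq:median}, they grow at the required rate.
Finally, if $X_{t-1}=0$, then $X_t=0$ and \eqref{eq:sharp} is obvious.

\section{Proof of Lemma~\ref{lem:cones}}
\label{pf:cones}
Along a run, put $\kappa_0=1$, $\kappa_{t+1}=(1+\omega\sigma_t)\kappa_t$,
and $q_t=\kappa_t(1+\omega^2r_t)$.
Then $w(t)=(q_t,q_{t+1},q_{t+2})$ is defined for $t<H_c$.

Consider each triple $(\sigma,\tau,\tau')$ with $\sigma\neq0$ and
$\sigma'=\nx(\sigma,\tau)\neq0$.
With $I_1=\{1\}$ and $I_0=[0,1/2]$, assign to it the cone of the vectors
\begin{equation}
w=\kappa\Bigl(1+\omega^2r,\ \ (1+\omega\sigma)(1+\omega^2r'),\ \
(1+\omega\sigma)(1+\omega\sigma')\bigl(1+\omega^2\theta(\sigma,\tau)r\bigr)\Bigr)
\label{eq:cone}
\end{equation}
with $\kappa\geq0$, $r\in I_\tau$, and $r'\in I_{\tau'}$.
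These are the cones $C_1,\ldots,C_J$.
The map $(\kappa,\kappa r,\kappa r')\mapsto w$ is linear, depends only on
$(\sigma,\tau)$, and is invertible because $\theta(\sigma,\tau)\neq1$.
Hence the cone is polyhedral, and
\[
\phi(w)=\kappa(1+\omega\sigma)(1+\omega\sigma')\bigl(1+\omega\nx(\sigma',\tau')\bigr)
\bigl(1+\omega^2\theta(\sigma',\tau')r'\bigr)
\]
is linear in $w$.
For $t<H_c-1$, the point $w(t)$ lies in the cone of $(\sigma_t,\tau_t,\tau_{t+1})$,
and $\phi(w(t))=q_{t+3}$.
The point $w(H_c-1)$ has the form \eqref{eq:cone} with $\sigma'=0$.
By (M2), it lies on a ray independent of $c$, which we take as $C_0$.
This gives (iii), and (ii) is clear from the formulas.

For (i), note that a nonzero vector \eqref{eq:cone} satisfies
$w_2/w_1=1+\omega\sigma+O(\omega^2)$ and $w_3/w_2=1+\omega\sigma'+O(\omega^2)$
uniformly.
For small $\omega$, it thus determines the integers $\sigma$ and $\sigma'$.
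The value $\sigma'=0$ singles out $C_0$.
Otherwise, (M1) determines $\tau$, and the invertibility above determines $r'$
and hence $\tau'$.

\section{Proof of Lemma~\ref{lem:geometry}}
\label{pf:geometry}
Choose a rational $\beta>1$ so close to one that the positive numbers
$d_j=\beta^j(N-j)$ are strictly decreasing for $|j|<N$.
Let $G$ be the $3\times3$ upper bidiagonal matrix with $\beta$ on the diagonal
and a positive rational number on the superdiagonal,
small enough that $\|G^{-1}\|_1<1$.
The vector $a=(1,0,0,1)$ is cyclic for $\Ao=\diag(1,G)$.
As $\pi$ ranges over the row vectors, $\pi\Ao^ja$ therefore ranges over
all sums of a constant and $\beta^j$ times a polynomial in $j$ of degree at most two.
Since $\beta\neq1$, the difference $\pi\Ao^j(\Ao-I)a$ can be made equal to $\beta^j$
times any such polynomial.

Take a rational $\pi$ with $\pi\Ao^j(\Ao-I)a=d_j$.
Since $d_j>0$, the value $\pi\Ao^ja$ is strictly increasing for $0\leq j<N$.
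As $\mu\to1$, we have $(1-\mu)\pi\Ao^{-j}b\to d_{-j}$,
and $d_{-j}>d_0$ for $1\leq j<N$.
We can thus fix a rational $\mu\in(0,1)$ for which the inequality on $b$ holds.
From $a-b=(I-\Ao)a/(1-\mu)$, we obtain
\[
\pi\Ao^ja'=\pi\Ao^ja-\frac{R}{1-\mu}\,d_j,
\]
which is strictly increasing in $j$ for every $R>0$. This proves (i).

All members of $\mathcal L$ have first component one.
Hence a member lies in the symmetric hull of the others only if it lies in their
convex hull.
For $0\leq j<N$, take a row vector $\pi_j$, independent of $R$, with
$\pi_j\Ao^i(a-b)=\beta^i(1-(i-j)^2)$ for all $i$.
As $R\to\infty$, the value $\pi_j\Ao^ja'$ tends to infinity,
while the values of $\pi_j$ on the other members remain bounded above.
Thus (ii) holds for a large rational $R$.

Finally, rescale the last three coordinates by a common small rational factor.
This leaves $\Ao$ unchanged, preserves (i) and (ii) after the corresponding change
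of $\pi$, and achieves (iii).

\end{document}
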